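# Loss estimation and exact minimax adaptation in nonparametric regression with one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equidistant regression with independent one-sided errors of unknown law and a Hölder frontier whose unknown smoothness lies below a chosen bound. For $1\le q<\infty$, we show that a vanishing hold-out fraction of the sample determines the $L_q$-loss of estimators fitted to the rest, with an error of smaller order than the usual rate for the frontier. The method validates against the $i$th largest local residual and extrapolates to $i=0$. It requires only two-sided power bounds on the error tails and a weak condition on their variation along the design, and it yields oracle inequalities with leading constant one.

We then consider identically distributed errors that are regularly varying at the endpoint with sharpness in $(0,2)$. Under a condition on the density which gamma and Weibull laws satisfy, the minimax $L_q$-risk over a Hölder ball has an exact asymptotic constant, given by a variational formula. One estimator attains this constant without knowing the smoothness, the radius of the ball or the error law.

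*AMS subject classifications:* 62G08, 62G32, 62C20.

*Keywords and phrases:* cross-validation, exact minimax constant, frontier estimation, jackknife, nonregular regression, oracle inequality, regular variation.

## 1. Introduction.

In frontier estimation one observes

$$Y_j=f(x_j)-\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n, \tag{1.1}$$

with independent errors $\varepsilon_j\ge0$. The function $f$ is the upper edge of the data. If $P(\varepsilon_j\le t)$ behaves like $t^{\mathfrak a}$ near zero, local extremes recover a $\beta$-Hölder frontier at the rate $n^{-\beta/(\mathfrak a\beta+1)}$. For sharpness $\mathfrak a<2$ this is faster than local averaging.

Jirak, Meister and Reiß [13] attained this rate in $L_q$ without knowing $\mathfrak a$ or $\beta$. They choose among linear programming estimators by means of critical values, computed from a Hill-type estimate of the error tail. Their theorem determines the risk up to a constant factor and needs a second order condition on the tail. They doubt that tail quantiles can be estimated under regular variation alone. They also note, with reference to Hall and Park [9], that the nonlinearity of the problem obstructs cross-validation and unbiased risk estimation.

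The simulations in their supplement [14, Section 7.D] suggest that this last obstacle is the important one. The selected estimator has about three times the risk of the best base estimator, and supplying the true critical values hardly changes this. What is missing is a way to tell from the data how far an estimator is from $f$.

In mean regression, such a device underlies two classical results: the asymptotic optimality of cross-validation (Härdle and Marron [11]) and the adaptive attainment of the exact minimax constant (Pinsker [20], Efromovich and Pinsker [6]). We establish counterparts of both in model (1.1), for every finite $q\ge1$ and every smoothness up to a chosen bound. Write $r_n$ for the rate of local extremes, defined in (3.1).

Our first result is that the loss of estimators fitted to all but a vanishing fraction of the sample can be estimated with error $o(r_n)$ (Theorem 3.1). It holds under Assumption 3.1, which allows any positive sharpness, lets the sharpness vary with $x$, and does not require regular variation. The resulting estimator $\widehat f$ is within $o(r_n)$ of the best base estimator of [13], even when the latter is chosen with knowledge of $f$ (Theorem 3.2).

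Our main result concerns identically distributed errors with sharpness $\mathfrak a\in(0,2)$, an arbitrary slowly varying factor, and a density satisfying Assumption 4.1. For these,

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|\widehat f-f\|_q^q\ \sim\ \inf_{\check f}\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|\check f-f\|_q^q\ \sim\ C_*(\mathfrak a,\beta,q)\,r_n^q . \tag{1.2}$$

The infimum is over estimators that may use $\beta$, $L$ and the entire error law, while $\widehat f$ uses none of them. Thus adaptation costs nothing to first order. To our knowledge, the second equivalence in (1.2) is new even when all parameters are known.

Rates for related boundary models were obtained by Hall, Nussbaum and Stern [8], Hall and Van Keilegom [10] and Drees, Neumeyer and Selk [5]. Chichignoud [3] adapts to the smoothness for a known error law, and Hall and Park [9] propose empirical bandwidths for local polynomial boundary estimators. Korostelev, Simar and Tsybakov [15] found an exact constant for monotone boundaries under Hausdorff loss and uniform sampling.

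The closest precursors of Theorem 3.1 are Reiß and Selk [21] and Reiß and Wahl [22]. They estimate linear functionals and $L_p$-norms of a boundary faster than the boundary itself, when $\mathfrak a=1$ and the intensity is known. Recent work on unknown noise attains oracle risks up to constant or logarithmic factors. See Compton and Valiant [4] and Wang and Gao [25] for location, and Young, Shah and Samworth [27] for regular regression.

Several of our tools are borrowed.

- The extrapolation weights are the jackknife weights of Robson and Whitlock [23] for a truncation point. The same device estimates the number of unseen species (Burnham and Overton [2]). Our bound for its bias follows the use of Bessel and Laguerre functions by Orlitsky, Suresh and Wu [19].
- Scales are combined by the intersection rule of Goldenshluger and Nemirovski [7], a form of Lepski's method [17].
- Minimising an estimated loss over all local rules is the principle of the universal denoiser of Weissman et al. [26].
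- Poisson limits for singular densities go back to Ibragimov and Has'minskii [12]; see also Meister and Reiß [18].

Section 2 describes the procedure. Sections 3 and 4 state the upper and lower bounds. Auxiliary lemmas are given in Section 5, and the theorems are proved in Sections 6 and 7.

## 2. Methodology.

Fix $q\in[1,\infty)$ and an integer $\beta^*\ge0$. For $\beta>0$ put $\ell=\lceil\beta\rceil-1$ and

$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$

Let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]$ with $[f]_\beta\le L$ and $\|f\|_\infty\le L$. Throughout, $\beta\in(0,\beta^*+1]$ and $L>0$ are unknown.

The procedure is defined for large $n$. It uses

$$k=\lceil\sqrt{\log n}\,\rceil,\qquad m=\exp\{(\log n)^{2/3}\},$$

and an integer $J=J_n\to\infty$ with $\log J=o(\log\log n)$. Draw $\rho$ uniformly from $\{0,\dots,J-1\}$, independently of the data. The observations with $j\equiv\rho\pmod J$ form the *validation sample*, and the others form the *training sample*.

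### 2.1. Pilot estimators.

Given an interval $I$ and a set of observations in it, cut $I$ into $d=8(\beta^*)^2+2$ equal parts $I_1,\dots,I_d$. The *edge fit* on $I$ is a polynomial $P$ of degree at most $\beta^*$ that minimises

$$\max_{1\le i\le d}\Big|\max_{x_j\in I_i}\big(Y_j-P(x_j)\big)\Big|. \tag{2.1}$$

The minimum is denoted by $D_I$.

Let $\mathbb H$ be the set of powers of two in $[m/n,1/m]$. For $h\in\mathbb H$, cut $[0,1]$ into *cells* of length $h$. On each cell, let $\bar f_h$ be the edge fit to the training sample. A *run* is a set of $\lfloor\sqrt m\rfloor$ consecutive cells. Let $\widehat{\mathfrak z}_h$ be the largest average of $D_I$ over a run. This quantity measures the noise level only up to an unknown constant, which is enough for our purpose.

### 2.2. The loss estimator.

Cut each cell into $J$ equal *subcells* $Q$. Let $W_{Q,1}\ge W_{Q,2}\ge\cdots$ be the ordered validation residuals $Y_j-\bar f_h(x_j)$ with $x_j\in Q$. For $g\in L_q[0,1]$ define

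$$\mathrm{CV}_{h,i}(g)=\sum_Q\int_Q\big|\bar f_h(x)+W_{Q,i}-g(x)\big|^q\,dx .$$

This score compares $g$ with a curve through the $i$th highest validation points. We extrapolate it polynomially from $i=1,\dots,k+1$ to $i=0$:

$$\Lambda_h(g)=\Big(\sum_{i=1}^{k+1}(-1)^{i-1}\binom{k+1}{i}\mathrm{CV}_{h,i}(g)\Big)_+^{1/q}. \tag{2.2}$$

The idea is as follows. If $N$ residuals exceed a given level, the weights of the residuals at or below that level sum to $(-1)^N\binom kN$. For Poisson $N$ with mean $\mu$, the expectation of this sum is one when $\mu=0$, and it tends to zero as $k\to\infty$ when $\mu>0$. In expectation, the signed weights therefore concentrate at the level where observations first become possible, whatever the error law.

To remove the dependence on $h$, intersect the closed intervals with centres $\Lambda_h(g)$ and radii $\widehat{\mathfrak z}_h/\log J$, in order of increasing $h\in\mathbb H$. The *loss estimator* $\widehat\Lambda(g)$ is the midpoint of the last nonempty intersection.

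### 2.3. The candidates.

We use two families, both computed from the training sample.

*Base estimators.* For a bandwidth $w$ and a degree, the estimator of [13] at $x$ is $P(x)$. Here $P$ is a polynomial of at most that degree which minimises $\sum_{|x_j-x|\le w}P(x_j)$ subject to $P(x_j)\ge Y_j$ for all $|x_j-x|\le w$. Ties are broken lexicographically in the coefficients. Let $(\tilde f_\iota)_{\iota\in\mathcal B}$ be these estimators for all degrees up to $\beta^*$ and a deterministic list of at most $n$ bandwidths $w\ge(\beta^*+1)/n$.

Let $\tilde f_\iota^\circ$ be defined by the same programme with the validation constraints removed, with value zero if there is no solution. For $\iota\in\mathcal B$ and $h\in\mathbb H$, the corresponding candidate is the pointwise projection of $\tilde f^\circ_\iota$ onto the band $\bar f_h\pm J^{1/(2q)}\widehat{\mathfrak z}_h$.

*Table rules.* Cut $[0,1)\times[-\nu,\nu)$ into half-open squares of side $2^{-\nu}$, where $\nu\in\mathbb N$. A *table* of level $\nu$ assigns to each set of squares a step function on $[0,1)$. Its steps have length $2^{-\nu}$ and its values lie in $2^{-\nu}\mathbb Z\cap[-\nu,\nu]$.

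A table rule is specified by a table, integers $N\ge1$ and $M\ge2$, and a unit $s>0$. On each block $[(i-1)/N,i/N)$ it proceeds as follows.

1. Compute the edge fit $P$ from every $M$th training observation.
2. Map the other training observations to $\big(Nx_j-i+1,\ (Y_j-P(x_j))/s\big)$.
3. Look up the step function $\psi$ assigned to the set of occupied squares.
4. Return $P(x)+s\,\psi(Nx-i+1)$.

We include all rules with $N\le n$, $s\in\{(1+1/n)^{-i}:0\le i\le n^2\}$ and $M,\nu\le\nu_n$. Here $\nu_n\to\infty$ so slowly that there are at most $n$ tables.

All candidates are truncated to $[-n,n]$. Their number is polynomial in $n$. Our estimator $\widehat f$ is a candidate that minimises $\widehat\Lambda$.

## 3. Asymptotic upper bounds.

### 3.1. Loss estimation and oracle inequalities.

**Assumption 3.1.** The errors are independent and $\varepsilon_j$ has distribution function $F_{x_j}$. With $F=\inf_{x\in[0,1]}F_x$, there is a constant $A\ge1$ such that:

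(i) $F_x(1)\ge1/A$ and $A^{-1}u^A\le F_x(ut)/F_x(t)\le Au^{1/A}$ for all $x$ and all $u,t\in(0,1]$;

(ii) for every $t\in(0,1]$, we have $F_x(t)\le AF(t)$ for all $x$ in some interval of length $A^{-1}(1+|\log t|)^{-A}$.

The constant $A$ need not be known. For identically distributed errors (ii) is automatic, and by Potter's bounds (i) holds for every law that is regularly varying at zero with positive index. The assumption also covers the model of [13]. There $F_x(t)\asymp t^{\mathfrak a_x}|\log t|^{-\mathfrak a_x\mathfrak b_x}$ uniformly for small $t$, with Hölder continuous $\mathfrak a_x>0$ and $\mathfrak b_x$.

Define

$$r_n=\inf\big\{r>0:\ n(r/L)^{1/\beta}F(r)\ge1\big\},\qquad h_n=(r_n/L)^{1/\beta}. \tag{3.1}$$

For example, $F(t)\sim ct^{\mathfrak a}$ gives $r_n\sim L^{1/(\mathfrak a\beta+1)}(cn)^{-\beta/(\mathfrak a\beta+1)}$. When the law varies with $x$, $r_n$ is the rate at the least favourable location.

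**Theorem 3.1.** *Grant Assumption 3.1. Let $\mathcal G$ be any family of at most $\exp(\log^2n)$ functions in $L_q[0,1]$ that depends only on $\rho$ and the training sample. There is a constant $C$ such that, for every $v>0$,*

$$\sup_{f\in\mathcal H(\beta,L)}P_f\Big(\max_{g\in\mathcal G}\big|\widehat\Lambda(g)-\|g-f\|_q\big|>\frac{Cr_n}{\log J}\Big)=O(n^{-v}).$$

*Outside this event, every minimiser $\widehat g$ of $\widehat\Lambda$ over $\mathcal G$ satisfies*

$$\|\widehat g-f\|_q\le\min_{g\in\mathcal G}\|g-f\|_q+2Cr_n/\log J. \tag{3.2}$$

In the next theorem the competitors use the whole sample.

**Theorem 3.2.** *Under Assumption 3.1,*

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\Big(\|\widehat f-f\|_q-\min_{\iota\in\mathcal B}\|\tilde f_\iota-f\|_q\Big)_+^q=o(r_n^q).$$

In particular, suppose that $f\in\mathcal H(\beta,L)$ and that the best base estimator has risk at least of order $r_n^q$ at $f$. Then the ratio of the risk of $\widehat f$ to that risk has upper limit at most one.

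### 3.2. The exact constant.

Let $0<\mathfrak a<2$. For $\lambda>0$ and a continuous function $\varphi$ on $[0,T]$, consider a Poisson process on $[0,T]\times\mathbb R$ with intensity

$$\lambda\,\mathfrak a\,(\varphi(u)-y)^{\mathfrak a-1}\mathbf 1\{y<\varphi(u)\}\,du\,dy. \tag{3.3}$$

For a set $G$ of such functions put

$$V(G,\lambda)=\sup_{G_0\subset G\text{ finite}}\ \inf_\psi\ \max_{\varphi\in G_0}\ \mathbb E_\varphi\int_0^T|\psi-\varphi|^q ,$$

where $\psi$ ranges over estimators based on the process. The loss is convex, so allowing randomised estimators does not change $V$. We use the same notation on other intervals.

With $\mathcal K_T=\{\varphi:[0,T]\to\mathbb R:\ [\varphi]_\beta\le1\}$, define

$$C_*=C_*(\mathfrak a,\beta,q)=\inf_{T\ge1}\frac{V(\mathcal K_T,1)}{T}. \tag{3.4}$$

Lemma 5.4 shows that $0<C_*<\infty$.

**Theorem 3.3.** *Let the errors be independent with a common distribution function $F$ that is regularly varying at zero with index $\mathfrak a\in(0,2)$. Then, for all $\beta\in(0,\beta^*+1]$ and $L>0$,*

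$$\limsup_{n\to\infty}\ r_n^{-q}\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|\widehat f-f\|_q^q\le C_*(\mathfrak a,\beta,q).$$

This requires no density, no moment and no second order condition.

## 4. Asymptotic lower bounds.

A statistician who knows $F$ could also exploit singularities away from zero. The following condition ensures that the information about $f$ comes from the endpoint.

**Assumption 4.1.** The errors are independent with a common density $F'$, and $tF'(t)/F(t)\to\mathfrak a\in(0,2)$ as $t\downarrow0$. The function $\sqrt{F'}$ is locally absolutely continuous on $(0,\infty)$, and

$$\int_t^\infty\big\{(\sqrt{F'})'\big\}^2=O\big(F(t)/t^2\big),\qquad t\downarrow0.$$

The first condition implies regular variation with index $\mathfrak a$. Gamma and Weibull laws with shape $\mathfrak a<2$ satisfy the assumption.

**Theorem 4.1.** *Under Assumption 4.1,*

$$\liminf_{n\to\infty}\ r_n^{-q}\inf_{\check f}\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|\check f-f\|_q^q\ge C_*(\mathfrak a,\beta,q),$$

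*where the estimator $\check f$ may depend on $\beta$, $L$ and $F$.*

Theorems 3.3 and 4.1 together give the main result.

**Corollary 4.1.** *The estimator $\widehat f$ satisfies (1.2) for every $\beta\in(0,\beta^*+1]$, every $L>0$ and every error law satisfying Assumption 4.1.*

These are first order asymptotic results. The remainder in (3.2) is only slowly decreasing relative to $r_n$, and the search over tables is not intended as a practical algorithm. We have no closed form for $C_*$, and we make no claim about exact constants for $\mathfrak a\ge2$.

## 5. Auxiliary lemmas.

Constants $c,C>0$ may change from line to line and do not depend on $n$, $f$, $h$ or $g$. An event holds *with high probability* if its complement has probability $O(n^{-v})$ for every $v$, uniformly in $f\in\mathcal H(\beta,L)$.

**Lemma 5.1.** *Suppose that $|f-P_0|\le\delta$ on $I$ for a polynomial $P_0$ of degree at most $\beta^*$. Let $\xi_i$ be the smallest error among the observations used in $I_i$, and let $\Xi_I=\max_i\xi_i$. Then the edge fit $\widehat P$ exists, and*

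$$\sup_I|\widehat P-P_0|\le4(\delta+\Xi_I),\qquad \tfrac13\big(\xi_1-2\max_{i\ge2}\xi_i\big)-\delta\le D_I\le\delta+\Xi_I .$$

*Proof.* Write $M_i(P)$ for the inner maximum in (2.1). Then $|M_i(P_0)+\xi_i|\le\delta$, which gives the upper bound on $D_I$.

Let $P$ have criterion value $D$, and put $R=P-P_0$. The difference $M_i(P_0)-M_i(P)$ lies between the extremes of $R$ on the closure of $I_i$. It therefore equals $R(t_i)$ for some $t_i$ in that closure, and

$$|R(t_i)+\xi_i|\le D+\delta .$$

Every point of $I$ is within $2|I|/d$ of some $t_i$ with $i\ge2$. Markov's inequality $\|R'\|_\infty\le2(\beta^*)^2\|R\|_\infty/|I|$ then gives

$$\|R\|_\infty\le2\max_{i\ge2}|R(t_i)|\le2\big(D+\delta+\max_{i\ge2}\xi_i\big).$$

Hence the continuous criterion is coercive, a minimiser exists, and the first bound follows. The lower bound on $D_I$ follows from $\xi_1\le D+\delta+\|R\|_\infty$. $\square$

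The lemma also applies to the process (3.3), with depths below $\varphi$ in place of errors.

Under Assumption 3.1, the function $F$ inherits (i). Put $U(y)=\inf\{t:F(t)\ge1/y\}$ for $y\ge A$. Since $F(U(y)/2)<1/y\le F(U(y))$, condition (i) gives

$$c\min(t^A,t^{1/A})\le yF\big(tU(y)\big)\le C\max(t^A,t^{1/A}),\qquad 0<t\le1/U(y). \tag{5.1}$$

Consequently $cy^{-A}\le U(y)\le Cy^{-1/A}$, and $U(y/u)\le Cu^AU(y)$ for $1\le u\le y/A$. In the same way, $nh_nF(r_n)\asymp1$, $U(nh_n)\asymp r_n$ and $n^{-1+c}\le h_n\le n^{-c}$ for large $n$. If $F$ is regularly varying, then $nh_nF(r_n)\to1$.

Let $h^*$ be the largest power of two not exceeding $h_n$, and put $\mathfrak z_h=U(nh)$. For large $n$ we have $h^*\in\mathbb H$, and

$$\mathfrak z_{h^*}\asymp r_n,\qquad Lh^\beta\le C_0\,\mathfrak z_h\quad\text{for }h\in\mathbb H,\ h\le h^*. \tag{5.2}$$

**Lemma 5.2.** *Grant Assumption 3.1. With high probability, the training sample satisfies the following for all $h\le h^*$ in $\mathbb H$:*

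*(a) $\Xi_I\le\mathfrak z_h(\log n)^{2A}$ for every cell $I$;*

*(b) the average of $\Xi_I^{2q}$ over any run, and hence over all cells, is at most $C\mathfrak z_h^{2q}$;*

*(c) $c\,\mathfrak z_h\le\widehat{\mathfrak z}_h\le C\mathfrak z_h$.*

*Proof.* Condition on $\rho$. Each part of a cell contains at least $cnh$ training points. By (5.1),

$$P(\Xi_I>t\mathfrak z_h)\le d\exp(-ct^{1/A}),\qquad1\le t\le1/\mathfrak z_h. \tag{5.3}$$

A union bound gives (a). The variables $\{(\Xi_I/\mathfrak z_h)\wedge(\log n)^{2A}\}^{2q}$ are independent across cells and have bounded means. Since $\sqrt m$ exceeds every power of $\log n$, Hoeffding's inequality and a union bound give (b).

Apply Lemma 5.1 with a Taylor polynomial $P_0$ and $\delta=C_0\mathfrak z_h$. Together with (b), it gives the upper bound in (c).

For the lower bound put $t=(5+3C_0)\mathfrak z_h$. The interval supplied by Assumption 3.1(ii) has length at least $c(\log n)^{-A}$, so it contains a run. In each cell of this run, the event $\{\xi_1>t,\ \max_{i\ge2}\xi_i\le\mathfrak z_h\}$ has probability at least $c$, by (5.1). On this event Lemma 5.1 gives $D_I\ge\mathfrak z_h$. These events are independent, and Hoeffding's inequality completes the proof. $\square$

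**Lemma 5.3.** *Let $a(N)=(-1)^N\binom kN$ and $\varpi(\mu)=\min\{(k\mu)^{-1/4},e^{-\mu/2}\}$. If $N$ is a sum of independent Bernoulli variables with parameters $\pi_j$, then*

$$|\mathbb E\,a(N)|\le\varpi\Big(\sum_j\pi_j\Big)+2^{k+1}\max_j\pi_j .$$

*Proof.* If $N$ is Poisson with mean $\mu$, then $\mathbb E\,a(N)=e^{-\mu}\mathsf L_k(\mu)$, where $\mathsf L_k$ is the Laguerre polynomial. We use the classical facts

$$|\mathsf L_k(\mu)|\le e^{\mu/2},\qquad e^{-\mu}\mathsf L_k(\mu)=\mathbb E\,\mathsf J_0\big(2\sqrt{\mu Z}\big),$$

where $\mathsf J_0$ is the Bessel function and $Z$ is standard gamma with shape $k+1$; see Szegő [24, (7.21.3) and (5.4.1)]. Since $|\mathsf J_0(x)|\le x^{-1/2}$ and $\mathbb EZ^{-1}=1/k$, the Poisson expectation is at most $\varpi(\mu)$ in absolute value.

By Barbour and Hall [1], the Bernoulli sum is within total variation distance $\sum\pi_j^2/\sum\pi_j\le\max\pi_j$ of the Poisson law with the same mean. It remains to use $|a|\le2^k$. $\square$

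The next two lemmas concern the experiment (3.3) with $0<\mathfrak a<2$. The Hellinger affinity between the laws for $\varphi$ and $\varphi_1$ is

$$\exp\Big(-\lambda c_{\mathfrak a}\int_0^T|\varphi-\varphi_1|^{\mathfrak a}\Big),\qquad c_{\mathfrak a}=\tfrac12\int\big(\sqrt{p(t+1)}-\sqrt{p(t)}\big)^2dt, \tag{5.4}$$

where $p(t)=\mathfrak at^{\mathfrak a-1}\mathbf 1\{t>0\}$. The constant $c_{\mathfrak a}$ is finite because $\mathfrak a<2$. A table acts on the process after $[0,T]$ is rescaled to $[0,1]$.

**Lemma 5.4.** *(a) We have $0<C_*<\infty$, and $V(\mathcal K_T,\lambda)/T\to\lambda^{-q\beta/(\mathfrak a\beta+1)}C_*$ as $T\to\infty$.*

*(b) For $T\ge1$, $B\in\mathbb N$ and $\lambda,\eta>0$, there is a table with values in $[-B,B]$ whose risk is at most $V(\mathcal K_T,\lambda)+\eta$ at every $\varphi\in\mathcal K_T$ with $\|\varphi\|_\infty\le B$.*

*Proof.* (a) Edge fits on intervals with lengths in $[1,2]$ show that $V(\mathcal K_T,1)\le CT$ for $T\ge1$, by Lemma 5.1. Estimating separately on two subintervals shows that $V(\mathcal K_T,1)$ is subadditive in $T$. By Fekete's lemma, the infimum (3.4) equals the limit as $T\to\infty$.

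For positivity, place on each unit interval either zero or a fixed small smooth bump, independently and with equal probabilities. By (5.4), each unit interval contributes at least $c$ to the Bayes risk.

Finally, let $\sigma=\lambda^{-1/(\mathfrak a\beta+1)}$. Dividing $u$ by $\sigma$ and $y$ by $\sigma^\beta$ preserves the seminorm and changes $\lambda$ to one. Hence $V(\mathcal K_T,\lambda)=\sigma^{q\beta+1}V(\mathcal K_{T/\sigma},1)$.

(b) The parameter set is compact in the uniform norm. By (5.4), the risk functions of all estimators bounded by $B$ are uniformly equicontinuous on it. It therefore suffices to obtain risk at most $V(\mathcal K_T,\lambda)+\eta/2$ on a sufficiently fine finite net.

Choose an estimator $\psi$, bounded by $B$, with risk at most $V(\mathcal K_T,\lambda)+\eta/4$ on the net. Let $\bar P$ be the average of the laws in the net. The process is simple and locally finite, so the $\sigma$-fields generated by the occupied squares increase with $\nu$ and generate its $\sigma$-field. By martingale convergence and rounding, $\psi$ is a limit in $L_q(\bar P\otimes du)$ of tables bounded by $B$. $\square$

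The least favourable functions in $\mathcal K_T$ may be very far apart, which prevents us from joining them across blocks. The next lemma reduces the problem to small neighbourhoods of a single function.

**Lemma 5.5.** *Fix $\lambda\in(0,1)$ and $\eta>0$. Let $T$ be a sufficiently large integer and $B=(\log T)^{2/\mathfrak a}$. For every $N\in\mathbb N$ there is $\varphi\in\mathcal K_{NT}$ with*

$$\sum_{i=1}^NV\big(G_i(\varphi),\lambda\big)\ge(C_*-\eta)NT .$$

*Here $G_i(\varphi)$ consists of the functions $\varphi_1$ on $[(i-1)T,iT]$ with $[\varphi_1]_\beta\le1$ and $|\varphi_1-\varphi|\le2B$.*

*Proof.* By (3.4), some finite $G_0\subset\mathcal K_{NT}$ has minimax risk at least $(C_*-\eta/3)NT$ at intensity one. We construct an estimator for $G_0$.

Split the process at random into independent processes with intensity parameters $1-\lambda$ and $\lambda$. From the first, compute edge fits on unit intervals, and call the result $g$. On the $i$th block of length $T$, retain the restrictions of members of $G_0$ that are within $B$ of $g$. Apply to the second process an estimator that is within $\eta T/3$ of minimax for the retained set, and project it onto $g\pm B$. If nothing is retained, use $g$.

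Let $\varphi\in G_0$ be the true function, and let $Z_i$ be the supremum of $|g-\varphi|$ on the block. If $Z_i\le B$, the retained set contains $\varphi$ and lies in $G_i(\varphi)$. The conditional risk on the block is then at most $V(G_i(\varphi),\lambda)+\eta T/3$. Otherwise the loss is at most $T(2Z_i)^q$.

By Lemma 5.1,

$$P\big(Z_i>5(1+t)\big)\le Td\exp\{-(1-\lambda)t^{\mathfrak a}/d\}.$$

Thus $\mathbb E[(2Z_i)^q\mathbf 1\{Z_i>B\}]\le\eta/3$ for large $T$, whatever $N$. The total risk at $\varphi$ is at most $\sum_iV(G_i(\varphi),\lambda)+2\eta NT/3$. For some $\varphi\in G_0$ it is at least $(C_*-\eta/3)NT$. $\square$

**Lemma 5.6.** *Grant Assumption 4.1, and fix $T$ and a compact set $\mathcal U\subset C[0,T]$. Consider the observations $r_nw(u_j)-\varepsilon_j$, $w\in\mathcal U$, where the $u_j$ are the points in $[0,T)$ of a lattice with mesh $1/(nh_n)$. For the loss $\int_0^T|\psi-w|^q$, the Bayes risk differs by $o(1)$ from the Bayes risk in (3.3) with $\lambda=1$. This holds uniformly over the offset of the lattice and over finitely supported priors on $\mathcal U$.*

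*Proof.* Fix positive weights $\theta_1,\dots,\theta_l$ with sum one, and put $\Gamma(z)=\sum\theta_iz_i-\prod z_i^{\theta_i}$ for $z\in[0,\infty)^l$. Then

$$0\le\Gamma(z)\le C\max_{i,i'}\big(\sqrt{z_i}-\sqrt{z_{i'}}\big)^2. \tag{5.5}$$

To see this, normalise $\max z_i=1$. Use Taylor's formula if $\min z_i\ge1/2$, and $\Gamma\le1$ otherwise.

Let $p_n(t)=r_nF'(r_nt)/F(r_n)$. For one observation with possible shifts $r_nw_1,\dots,r_nw_l$, the Hellinger transform equals

$$1-F(r_n)\int\Gamma\big(p_n(t+w_1),\dots,p_n(t+w_l)\big)\,dt. \tag{5.6}$$

By Scheffé's lemma, $p_n\to p$ in $L_1$ on bounded sets. By Hölder's inequality, the part $t\le D$ of the integral therefore converges to its analogue for $p$, uniformly for bounded $w_i$. For large fixed $D$, (5.5) and Assumption 4.1 bound the part $t>D$ by

$$C\int_{D/2}^\infty\big\{(\sqrt{p_n})'\big\}^2\le\frac{C\,F(Dr_n/2)}{D^2F(r_n)}\le CD^{\mathfrak a-2}$$

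for large $n$. The same bound holds for $p$. Hence the whole integral converges, uniformly for bounded $w_i$.

Multiply (5.6) over the lattice points and use $nh_nF(r_n)\to1$. For functions $w_1,\dots,w_l\in\mathcal U$, the product converges uniformly to

$$\exp\Big\{-\int_0^T\!\!\int\Gamma\big(p(t+w_1(u)),\dots,p(t+w_l(u))\big)\,dt\,du\Big\}.$$

This is the Hellinger transform of (3.3).

For a finite parameter set, convergence of all Hellinger transforms implies convergence in Le Cam's distance (Le Cam and Yang [16, Chapter 3]). It therefore implies convergence of Bayes risks for bounded losses, uniformly in the prior. Our loss is bounded once estimators are truncated to the range of $\mathcal U$.

Finally, move each atom of a prior to the nearest point of a fixed fine net of $\mathcal U$. By (5.4) and the case $l=2$ above, this changes both Bayes risks by an arbitrarily small amount for large $n$. $\square$

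## 6. Proofs of the upper bounds.

**Proposition 6.1.** *In the setting of Theorem 3.1, with high probability,*

$$\big|\Lambda_h(g)-\|g-f\|_q\big|\le C\mathfrak z_hJ^{-(\beta\wedge1)}$$

*for all $g\in\mathcal G$ and all $h\le h^*$ in $\mathbb H$.*

*Proof.* Condition on $\rho$ and on a training sample satisfying Lemma 5.2. Fix $h$ and $g$, and write

$$z=\mathfrak z_h,\qquad e=f-\bar f_h,\qquad\Delta=|f-g|,\qquad b=z(\log n)^{3A}.$$

For large $n$ we have $\|e\|_\infty\le b/2$ and $2b\le1$.

Let $e_Q$ and $\omega_Q$ be the supremum and the oscillation of $e$ on a subcell $Q$ of a cell $I$. Write $e=(f-P_0)-(\widehat P-P_0)$ with a Taylor polynomial $P_0$. The first term oscillates on $Q$ by at most $Lh^\beta J^{-(\beta\wedge1)}$. By Lemma 5.1 and Markov's inequality, the second oscillates by at most $C(z+\Xi_I)/J$. Define $\tau=\omega_Q+z/J$ on $Q$. Then (5.2) and Lemma 5.2(b) give

$$\|\tau\|_q\le CzJ^{-(\beta\wedge1)}. \tag{6.1}$$

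*Step 1: a representation.* Each subcell contains at least $nh/(2J^2)$ validation points. By (5.1), the expected number of these with error at most $b/2$ is at least $c(\log n)^3/J^2$. By Chernoff's bound, with high probability $W_{Q,k+1}\ge-b$ for all $Q$ and all $h\le h^*$. On this event $\Lambda_h(g)^q=(\sum_QS_Q)_+$, where

$$S_Q=\sum_{i=1}^{k+1}(-1)^{i-1}\binom{k+1}i\Phi_Q\big(W_{Q,i}\vee(-b)\big),\qquad\Phi_Q(t)=\int_Q|\bar f_h+t-g|^q .$$

Let $N_Q(t)$ count the validation residuals in $Q$ that exceed $t$. All these residuals are at most $e_Q$, and $W_{Q,i}\le t$ holds exactly when $N_Q(t)<i$. The weights with $i>N$ sum to $a(N)$. Therefore

$$S_Q=\Phi_Q(e_Q)-\int_0^{e_Q+b}\Phi_Q'(e_Q-y)\,a\big(N_Q(e_Q-y)\big)\,dy. \tag{6.2}$$

Moreover,

$$|\Phi_Q'(e_Q-y)|\le q\int_Q(\Delta+\omega_Q+y)^{q-1},\qquad\Big|\Phi_Q(e_Q)-\int_Q\Delta^q\Big|\le q\,\omega_Q\int_Q(\Delta+\omega_Q)^{q-1}. \tag{6.3}$$

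*Step 2: the bias.* For $y\le2b$, the count $N_Q(e_Q-y)$ is a sum of independent Bernoulli variables. Their parameters are at most $A(2b)^{1/A}\le m^{-c}$. In the expectation of (6.2), the second term of Lemma 5.3 thus contributes at most

$$C2^km^{-c}\,b\int_Q(\Delta+b)^{q-1}\le\int_Q\big\{\Delta^{q-1}z/J+(z/J)^q\big\}$$

for large $n$, because $k=o(\log m)$.

Consider now the first term of Lemma 5.3. On $y\le2\omega_Q$ we use $\varpi\le1$, which gives a contribution of at most $C\int_Q(\Delta^{q-1}\omega_Q+\omega_Q^q)$.

On $y>2\omega_Q$, every validation point with error at most $y/2$ is counted. Put $z'=U(nh/J^2)$, so that $z'\le CJ^{2A}z$, and write $y=tz'$. By (5.1), the mean of the count is at least $\mu(t)=c\min(t^A,t^{1/A})$. For $t\ge k^{-1/(2A)}$,

$$\varpi(\mu(t))\le(k\mu(t))^{-1/8}e^{-\mu(t)/4}\le Ck^{-1/16}e^{-\mu(t)/4}.$$

Using $\varpi\le1$ for smaller $t$, we obtain, for $\gamma\in\{0,q-1\}$,

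$$\int_0^\infty y^\gamma\varpi\big(\mu(y/z')\big)\,dy\le Ck^{-c}(z')^{\gamma+1}\le(z/J)^{\gamma+1}.$$

The last inequality holds for large $n$ because $J=k^{o(1)}$. Combining these estimates with (6.3) yields

$$\Big|\mathbb ES_Q-\int_Q\Delta^q\Big|\le C\int_Q\big(\Delta^{q-1}\tau+\tau^q\big). \tag{6.4}$$

*Step 3: the fluctuations.* The $S_Q$ are conditionally independent. By (6.2),

$$|S_Q-\Phi_Q(e_Q)|\le c_Q:=C2^kb\int_Q(\Delta+b)^{q-1}.$$

Put $R=C2^kb(\|\Delta\|_q+b)^{q-1}$. Hölder's inequality and $|Q|\le1/m$ give $\sum_Qc_Q\le R$ and $\max_Qc_Q\le Rm^{-1/q}$. By Hoeffding's inequality, with probability at least $1-2\exp(-\log^3n)$,

$$\Big|\sum_Q(S_Q-\mathbb ES_Q)\Big|\le CRm^{-1/(2q)}(\log n)^{3/2}\le\|\Delta\|_q^{q-1}z/J+(z/J)^q. \tag{6.5}$$

This probability allows a union bound over $g$ and $h$.

*Step 4: conclusion.* Sum (6.4) over $Q$, apply Hölder's inequality and add (6.5). This gives

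$$\big|\Lambda_h(g)^q-\|\Delta\|_q^q\big|\le C\big(\|\Delta\|_q^{q-1}\|\tau\|_q+\|\tau\|_q^q\big).$$

If $\|\Delta\|_q\ge\|\tau\|_q$, divide by $\|\Delta\|_q^{q-1}$. Otherwise both $\Lambda_h(g)$ and $\|\Delta\|_q$ are at most $C\|\tau\|_q$. In either case $|\Lambda_h(g)-\|\Delta\|_q|\le C\|\tau\|_q$, and (6.1) completes the proof. $\square$

**Proof of Theorem 3.1.** We have $J^{-(\beta\wedge1)}\log J\to0$. By Proposition 6.1 and Lemma 5.2(c), with high probability all intervals with $h\le h^*$ contain $\|g-f\|_q$, for every $g\in\mathcal G$. The intersection defining $\widehat\Lambda(g)$ is then still nonempty at $h^*$.

Thus $\widehat\Lambda(g)$ and $\|g-f\|_q$ both lie in the interval for $h^*$. Its length is $2\widehat{\mathfrak z}_{h^*}/\log J\le Cr_n/\log J$. Inequality (3.2) follows at once. $\square$

Since $|\widehat f|\le n$ and $r_n\ge n^{-C}$, the exceptional events contribute $o(r_n^q)$ to the risk of $\widehat f$. We ignore them in the next two proofs.

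**Proof of Theorem 3.2.** Let $\iota$ minimise $\|\tilde f_\iota-f\|_q$. This index depends on the data but not on $\rho$.

For each $x$, the solution of the linear programme is determined by at most $\beta^*+1$ constraints. Indeed, the polynomials that are strictly better, first in objective value and then lexicographically, form a convex set disjoint from the feasible set. Helly's theorem, in dimension at most $\beta^*+1$, shows that at most $\beta^*+1$ constraints already exclude this set.

Given the data, each constraint is removed with probability $1/J$. Hence the set $E=\{x:\tilde f^\circ_\iota(x)\ne\tilde f_\iota(x)\}$ has expected length at most $(\beta^*+1)/J$.

Put $t_n=J^{1/(2q)}\widehat{\mathfrak z}_{h^*}$ and $e=f-\bar f_{h^*}$. Let $g$ be the candidate obtained from $\tilde f_\iota^\circ$ and the band $\bar f_{h^*}\pm t_n$. Projection is a contraction, so

$$|g-f|\le|\tilde f_\iota-f|+(|e|-t_n)_++2t_n\mathbf 1_E .$$

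On the event of Lemma 5.2 we have $t_n\asymp J^{1/(2q)}r_n$ and $\|e\|_{2q}\le Cr_n$. The middle term has $L_q$-norm at most $\|e\|_{2q}^2/t_n=o(r_n)$. On the same event, the expected $q$th power of the norm of the last term is at most $Cr_n^qJ^{-1/2}$. Now apply (3.2). $\square$

**Proof of Theorem 3.3.** By (3.2) and Minkowski's inequality, it suffices to find table rules whose normalised maximal risk is asymptotically arbitrarily close to $C_*$.

Fix $T\ge1$, $M\ge2$ and $\eta>0$, and put $\lambda=1-1/M$. Take $N=\lceil1/(Th_n)\rceil$, and let $s$ be the smallest admissible unit with $s\ge r_n$. Then $s\sim r_n$.

On a block with edge fit $P$, rescale the block to $[0,T]$ and put $\varphi=(f-P)/s$. Then $\varphi\in\mathcal K_T$. Lemma 5.1 gives $\|\varphi\|_\infty\le5(T^\beta+\Xi/s)$, where $\Xi$ refers to the observations used for $P$. As in (5.3),

$$P(\Xi>ts)\le d\exp(-ct^{1/A}),\qquad 1\le t\le1/s .$$

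The event $\{\Xi>1\}$ has probability at most $\exp(-n^c)$. It is negligible because candidates are truncated at $\pm n$. We can also fix $B\in\mathbb N$, independent of $n$ and $f$, such that

$$\mathbb E\big[(2\|\varphi\|_\infty)^q\,\mathbf 1\{\|\varphi\|_\infty>B,\ \Xi\le1\}\big]\le\eta. \tag{6.6}$$

Choose the table of Lemma 5.4(b) for these $T,B,\lambda,\eta$. The resulting rule is a candidate for all large $n$.

Condition on $\rho$ and on the observations used for $P$, and suppose that $\|\varphi\|_\infty\le B$. The other training observations fall independently into the fixed finite collection of squares, each with probability $O(F(s))$. Their number is $O(1/F(s))$. The vector of counts is therefore within $O(F(s))$ in total variation of independent Poisson variables with the same means.

These means converge to those of (3.3), uniformly in $\varphi$. This follows from three facts:

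- $F(st)/F(s)\to t^{\mathfrak a}$ uniformly on compact subsets of $[0,\infty)$;
- the design points used are asymptotically equidistributed, with $(\lambda+o(1))/F(s)$ points per unit length;
- the functions in $\mathcal K_T$ that are bounded by $B$ are equicontinuous.

The conditional risk on the rescaled block is thus at most $V(\mathcal K_T,\lambda)+\eta+o(1)$. Adding (6.6) and summing over the blocks, we find that the rule $g$ satisfies

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\|g-f\|_q^q\le r_n^q\big\{V(\mathcal K_T,\lambda)/T+2\eta+o(1)\big\}.$$

Let $n\to\infty$, then $\eta\to0$, $T\to\infty$ and $M\to\infty$, and use Lemma 5.4(a). $\square$

## 7. Proof of the lower bound.

**Proof of Theorem 4.1.** Fix $\lambda\in(0,1)$ and $\eta>0$, and put $\kappa=\lambda^{1/\mathfrak a}<1$. Let $T$ be a large integer, and set

$$B=(\log T)^{2/\mathfrak a},\qquad S=\sqrt T,\qquad N=\lfloor1/(Th_n)\rfloor .$$

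Take $\varphi\in\mathcal K_{NT}$ from Lemma 5.5. Subtracting a polynomial of degree at most $\ell$ from $\varphi$ does not change $V(G_i(\varphi),\lambda)$. We may thus assume that $\varphi$ and its first $\ell$ derivatives vanish at zero. Extend $\varphi$ to $[0,1/h_n]$ by keeping $\varphi^{(\ell)}$ constant beyond $NT$.

By the minimax theorem for finite parameter sets, $G_i(\varphi)$ carries a finitely supported prior whose Bayes risk at intensity $\lambda$ is at least $V(G_i(\varphi),\lambda)-\eta T$. Draw $\varphi_1,\dots,\varphi_N$ independently from these priors, and put $\zeta_i=\varphi_i-\varphi$ on the $i$th block.

Let the $\chi_i$ be translates of one smooth function with values in $[0,1]$. We require that $\chi_i$ vanishes outside the $i$th block and within distance $S$ of its ends, and equals one at points of the block at distance at least $2S$ from the ends. We also require $\|\chi_i^{(j)}\|_\infty\le CS^{-j}$ for $j\le\ell+1$. Define

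$$\Psi=\varphi+\sum_{i=1}^N\chi_i\zeta_i,\qquad f(x)=\kappa r_n\Psi(x/h_n).$$

*Step 1: the prior is supported on $\mathcal H(\beta,L)$.* In this step $C$ does not depend on $T$. Let $\vartheta=\beta-\ell\in(0,1]$. Since $|\zeta_i|\le2B$ and $[\zeta_i]_\beta\le2$, interpolation on unit intervals gives $|\zeta_i^{(j)}|\le CB$ for $j\le\ell$. By Leibniz's rule,

$$\Psi^{(\ell)}=\Psi_0+R,\qquad\Psi_0=\varphi^{(\ell)}+\sum_i\chi_i\zeta_i^{(\ell)},\qquad\|R\|_\infty+\|R'\|_\infty\le CB/S .$$

We bound $|\Psi_0(u)-\Psi_0(u')|$ in three cases.

- If $|u-u'|\ge S$, it is at most $|u-u'|^\vartheta+CB$.
- If $|u-u'|<S$ and both points lie in block $i$, use $\Psi_0=(1-\chi_i)\varphi^{(\ell)}+\chi_i\varphi_i^{(\ell)}$. This gives the bound $|u-u'|^\vartheta+CB|u-u'|/S$.
- Otherwise all cut-off functions vanish at both points, and the bound is $|u-u'|^\vartheta$.

Hence $[\Psi]_\beta\le1+CBS^{-\vartheta}\le1/\kappa$ for large $T$. As $r_n=Lh_n^\beta$, we obtain $[f]_\beta\le L$. The Taylor polynomial of $f$ at zero vanishes, so $\|f\|_\infty\le L$ as well.

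*Step 2: the cut-off adds no information.* Let $\mathcal R_i$ be the Bayes risk for estimating $w_i=\kappa\chi_i\zeta_i$ on block $i$ in the experiment (3.3) with intensity one. We simulate that experiment from the one with boundary $\varphi_i$ and intensity $\lambda$.

First subtract $\varphi$ from all points. Then keep a point at abscissa $u$ with probability $\chi_i(u)^{\mathfrak a}$, and multiply its ordinate by $\kappa\chi_i(u)$. Where $\chi_i>0$, the result has boundary $w_i$. The expected number of its points within depth $t$, per unit length, is

$$\lambda\chi_i^{\mathfrak a}\big\{t/(\kappa\chi_i)\big\}^{\mathfrak a}=t^{\mathfrak a}.$$

Where $\chi_i=0$, we generate an independent process with boundary zero and intensity one.

An estimator $\psi$ of $w_i$ thus yields an estimator of $\varphi_i$, namely $\varphi+\psi/\kappa$ where $\chi_i=1$ and $\varphi$ elsewhere. The latter set has length at most $4S$, and $|\zeta_i|\le2B$. Therefore

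$$\kappa^{-q}\mathcal R_i+4S(2B)^q\ge V\big(G_i(\varphi),\lambda\big)-\eta T .$$

For large $T$ we have $4S(2B)^q\le\eta T$. Lemma 5.5 then gives

$$\sum_{i=1}^N\mathcal R_i\ge\kappa^q(C_*-3\eta)NT. \tag{7.1}$$

*Step 3: return to the regression model.* Keep $T$ fixed. Subtract the known function $\kappa r_n\varphi(\cdot/h_n)$ from the data. The observations in block $i$ become $r_nw_i(x_j/h_n)-\varepsilon_j$. The blocks are independent under the prior, so the Bayes risk is at least the sum of the Bayes risks of the blocks.

After translation to $[0,T]$, all possible $w_i$ lie in one compact subset of $C[0,T]$, which does not depend on $n$ or $i$. By Lemma 5.6 and (7.1), the Bayes risk is at least

$$h_nr_n^q\sum_{i=1}^N\big(\mathcal R_i-o(1)\big)\ge r_n^q\,h_nNT\,\big\{\kappa^q(C_*-3\eta)-o(1)\big\}.$$

The minimax risk is at least the Bayes risk, and $h_nNT\to1$. Letting $\eta\to0$ and $\lambda\to1$ completes the proof. $\square$
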